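\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\sm}{\mathfrak{s}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wx}{\widetilde x_j^{\,i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Counterexamples to asymptotic consensus for unbounded populations in the multidimensional Hegselmann-Krause model with finite speed of information propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Hegselmann-Krause model with finite speed of information propagation $\cc$, finitely many agents reach consensus whenever the influence function is positive, Lipschitz continuous and keeps their speed below $\cc$. We show that, in dimension $d\ge2$, this fails for countable populations with unbounded initial support, however small the speed limit is. We construct a smooth, positive, nonincreasing and uniformly Lipschitz influence function, and a population with finite moments of all orders $p<2$, in which two agents that carry almost half of the mass each drift infinitely far apart. If uniform Lipschitz continuity is relaxed to uniform H\"older continuity with every exponent below one, the initial tail can be thinner than any prescribed positive nonincreasing function. Without delay, these populations reach consensus. For $N$ agents of equal weight, along a geometric sequence of $N$, two groups separate from distance $1$ to distance of order $\sqrt N$, the largest order that their tail bound allows.
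\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the Hegselmann-Krause model \cite{HK} with finite speed of information propagation $\cc>0$, which was proposed by Haskovec \cite{Has}. We allow the agents to have different masses. They are indexed by a finite or countable set, and agent $i$ has position $x_i(t)\in\R^d$ and mass $m_i>0$, where $\sum_{j\ne i}m_j\le1$ for every $i$. At time $t$, agent $i$ sees agent $j$ at the point $\wx:=x_j(t-\tau_{ij}(t))$. The delay $\tau_{ij}$ and the observed distance $r_{ij}$ are determined by
\begin{equation}\label{eq:tau}
 r_{ij}(t):=\cc\,\tau_{ij}(t)=|x_j(t-\tau_{ij}(t))-x_i(t)| .
\end{equation}
The agents are at rest before time zero and then follow the attraction law
\begin{equation}\label{eq:x}
 \dot x_i=\sum_j m_j\,\psi(r_{ij})\,(\wx-x_i)\quad\text{for }t\ge0,
 \qquad x_i(t)=x_i^0\quad\text{for }t\le0 .
\end{equation}
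The \emph{$N$-agent system} of \cite{Has,HRC} has $N$ agents of mass $1/(N-1)$. By a \emph{population} we mean a system indexed by $\N$ with $\sum_i m_i=1$. This is the mean-field version of the model with the initial distribution $\sum_i m_i\delta_{x_i^0}$. In both cases the \emph{tail} of the initial datum is
\[
 \mu(r):=\sum_{i:\,|x_i^0|>r}m_i .
\]

We fix a speed limit $0<\sm<\cc$. An influence function $\psi:[0,\infty)\to[0,1]$ is called \emph{admissible} if it is continuous and nonincreasing, $\psi(0)=1$, and
\[
 \|\psi\|_*:=\sup_{r>0}\,r|\psi(r)|\le\sm .
\]
The trajectories are then $\sm$-Lipschitz, so \eqref{eq:tau} has exactly one root. The hypotheses of \cite{HRC} amount to $\psi$ being admissible, strictly positive and uniformly Lipschitz continuous.

\section{Asymptotic consensus}\label{sec:cons}

We say that a solution reaches asymptotic consensus if
\begin{equation}\label{eq:cons}
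 \lim_{t\to\infty}|x_i(t)-x_j(t)|=0\qquad\text{for all }i,j .
\end{equation}
No uniformity in $i,j$ is required, since an unbounded population stays unbounded under a speed limit.

For the $N$-agent system, \eqref{eq:cons} was obtained in \cite{Has} for $d=1$, and for $d\ge2$ under a smallness condition on $\sm/\cc$. Haskovec and Rodriguez Cartabia \cite{HRC} removed that condition. They bound all delays in terms of the radius of the initial datum and then apply a contraction argument from \cite{RC}. Uniform delay bounds also underlie their recent flocking results \cite{HRC2}. The mean-field consensus results with delay that we know of, such as \cite{CPP,Has2,CP}, assume compactly supported data.

It is natural to ask whether the bound on the radius is only a convenience of the proof, which could be replaced by a bound on the tail. Without delay it can be, as the second part of the following statement shows. Both parts use standard arguments and are included for comparison.

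\begin{proposition}\label{prop:cons}
Consider a population with a strictly positive admissible influence function.
\begin{enumerate}
\item[(a)] If $\sup_i|x_i^0|<\infty$, every solution of \eqref{eq:tau}--\eqref{eq:x} reaches consensus.
\item[(b)] If $\sum_i m_i|x_i^0|<\infty$, every solution of the undelayed system, in which $\wx=x_j$ and $r_{ij}=|x_j-x_i|$, reaches consensus.
\end{enumerate}
\end{proposition}

Our first theorem shows that (b) fails for every finite $\cc$, with an influence function that meets all the hypotheses of \cite{HRC}.

\begin{theorem}\label{thm:lip}
Let $d\ge2$, $0<\sm<\cc$ and $0<\delta<1$. There exist a strictly positive, uniformly Lipschitz, admissible $\psi\in C^\infty$, a constant $C$, and a population with
\[
 m_1=m_2\ge\frac{1-\delta}2,\qquad x_1^0=0,\qquad |x_2^0|=1,\qquad \mu(r)\le Cr^{-2}\quad\text{for }r\ge1,
\]
such that \eqref{eq:tau}--\eqref{eq:x} has a unique solution, and
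\begin{equation}\label{eq:div}
 \lim_{t\to\infty}|x_1(t)-x_j(t)|=\infty\qquad\text{for every }j\ne1 .
\end{equation}
\end{theorem}

For bounded data, only the local Lipschitz continuity of $\psi$ matters. In that class, Proposition \ref{prop:cons}(a) is optimal: no tail bound that permits unbounded support guarantees consensus.

\begin{theorem}\label{thm:thin}
Let $\omega:[1,\infty)\to(0,\infty)$ be any nonincreasing function. Theorem \ref{thm:lip} holds with the tail bound $\mu(r)\le\omega(r)$ for all $r\ge1$, if ``uniformly Lipschitz'' is replaced by ``uniformly H\"older continuous with every exponent $\alpha\in(0,1)$''. The function $\psi$ is still of class $C^\infty$.
\end{theorem}

The $N$-agent system always reaches consensus eventually. Before it does, its two main groups can separate to a fixed fraction of the radius set by the farthest outliers.

\begin{theorem}\label{thm:finite}
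The function $\psi$ in Theorem \ref{thm:lip} can be chosen so that the following holds, with constants $C'\ge1$ and $\gamma>0$, for all $N$ such that $N-1$ belongs to a certain increasing geometric sequence. There is an initial datum for the $N$-agent system with $\mu(r)\le C'r^{-2}$ for $r\ge1$, containing two groups of at least $(1-\delta)(N-1)/2$ coinciding agents each, whose distance grows from $1$ to at least $\gamma\sqrt N$.

This order is optimal: for every datum at rest with that tail bound, all distances remain at most $2\sqrt{C'N}$. Without delay, the distance between the two groups is bounded uniformly in $t$ and $N$.
\end{theorem}

The examples exploit a loss of reciprocity. Suppose that a heavy agent $H$ follows a light agent $A$ at distance $R$, both moving with a small speed $v$. Then $H$ sees $A$ at distance about $R-vR/\cc$, whereas $A$ sees $H$ at distance about $R+vR/\cc$. If $\psi$ drops to zero between these two values, $A$ pulls $H$ and is not pulled back. We keep $A$ moving by making it the rear end of a contracting chain of light agents, which we call a train. A sequence of ever longer and lighter trains tows $H$ to infinity. Each train adds a lower and wider step to $\psi$, and the sum of all the steps is strictly positive.

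Several ingredients have precedents. Guiding a cluster by an opinion placed at the edge of its confidence range is familiar from control problems with an external agent \cite{HKKNR}. Markou \cite{Mar} uses light satellites at geometrically growing distances to prove slow alignment in the undelayed Cucker-Smale model. We select the towing trajectories by shooting, in the manner of Wa\.zewski \cite{Waz}. Earlier counterexamples to consensus or convergence in discrete time rely on bounded confidence with a continuum of agents \cite{WH}, or on unequal confidence radii \cite{ET}. Here all agents share one strictly positive influence function, and the asymmetry comes from \eqref{eq:tau} alone.

The examples are finely tuned, and $\psi$ is constructed together with the datum. We leave open the case $d=1$, and the case of uniformly Lipschitz $\psi$ with a finite second moment. Remark \ref{rem:two} explains why our mechanism stops at the tail $r^{-2}$.

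\section{Notation and preliminaries}\label{sec:prel}

We say that agent $i$ \emph{feels} agent $j$ at time $t$ if $\psi(r_{ij}(t))>0$. The first lemma is the contraction estimate of \cite{Has}, in a form that does not depend on the number of agents.

\begin{lemma}\label{lem:stab}
Let $\psi$ be admissible, Lipschitz and compactly supported. Then \eqref{eq:tau}--\eqref{eq:x} has a unique solution $x$. There is $\Lambda=\Lambda(\psi,\cc,\sm)$ such that every solution $y$ with the same masses and an admissible influence function $\varphi$ satisfies
\[
 \sup_i|x_i(t)-y_i(t)|\le\Big(\sup_i|x_i^0-y_i^0|+t\|\psi-\varphi\|_*\Big)\exp(\Lambda t).
\]
\end{lemma}

\begin{proof}
Let $x,y$ be two families of $\sm$-Lipschitz paths with delays $\tau_{ij},\tau'_{ij}$, and put $u(t):=\sup_i\sup_{\sigma\le t}|x_i(\sigma)-y_i(\sigma)|$. Then
\[
 \cc|\tau_{ij}-\tau'_{ij}|\le\big|(\wx-x_i)-(\widetilde y_j^{\,i}-y_i)\big|\le2u+\sm|\tau_{ij}-\tau'_{ij}|,
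\]
and therefore
\begin{equation}\label{eq:images}
 \big|(\wx-x_i)-(\widetilde y_j^{\,i}-y_i)\big|\le\frac{2\cc}{\cc-\sm}\,u .
\end{equation}
Let $\Lambda$ be $2\cc/(\cc-\sm)$ times the Lipschitz constant of $z\mapsto\psi(|z|)z$. The Picard map preserves $\sm$-Lipschitz families and is a contraction on time intervals shorter than $1/\Lambda$. This gives existence and uniqueness. For the two solutions we have $|\dot x_i-\dot y_i|\le\Lambda u+\|\psi-\varphi\|_*$, and Gr\"onwall's inequality applies.
\end{proof}

\begin{lemma}\label{lem:conf}
Let $\psi$ be admissible and vanish on $[\rho,\infty)$, and let $T\ge0$. Consider finitely many closed convex sets at mutual distances greater than $\rho$. If each agent stays in one of these sets during $[T-\rho/\cc,T]$, then it stays there for all $t\ge T$.
\end{lemma}

\begin{proof}
Let $u(t)$ be the supremum of the distances of the agents from their own sets during $[T-\rho/\cc,t]$. While $u$ is small, an agent feels only members of its own set, with delays less than $\rho/\cc$. By variation of constants, $x_i(t)$ is a convex combination of $x_i(T)$ and of the points $\wx(\sigma)$, $\sigma\in[T,t]$, which it feels. The total weight of the latter has density at most one in $\sigma$. Since the distance to a convex set is a convex function, $u(t)\le\int_T^tu$. Hence $u\equiv0$.
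\end{proof}

For a single convex set, the same proof needs no assumption on the support of $\psi$, provided that the initial time window covers all delays.

\begin{proof}[Proof of Proposition \ref{prop:cons}]
(a) We follow the strategy of \cite{RC,HRC}. The agents stay in the closed convex hull of the initial datum, whose diameter $\Delta$ we may assume positive. All delays are thus at most $\tau:=\Delta/\cc$. Fix $t_0\ge0$ and a unit vector $\xi$, and let $[\alpha,\beta]$ be the smallest closed interval containing all $\ip{x_i(t)}\xi$ with $t\in[t_0-\tau,t_0]$. It contains these projections for $t\ge t_0$ as well.

Replacing $\xi$ by $-\xi$ if necessary, assume that $\ip{x_1(t_0)}\xi\ge(\alpha+\beta)/2$. The functions $u_i:=\ip{x_i}\xi-\alpha\ge0$ satisfy
\[
 \dot u_i\ge-u_i+m_1\psi(\Delta)\,u_1(t-\tau_{i1}).
\]
Hence $u_1\ge b:=\exp(-3\tau)(\beta-\alpha)/2$ on $[t_0,t_0+3\tau]$, and then $u_i\ge(1-\exp(-\tau))m_1\psi(\Delta)b$ on $[t_0+2\tau,t_0+3\tau]$ for all $i$. The width in every direction therefore shrinks by a fixed factor in time $3\tau$.

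(b) Let $f(x):=\sqrt{1+|x|^2}$. Symmetrizing an absolutely convergent double sum gives
\begin{equation}\label{eq:moment}
 \frac{d}{dt}\sum_i m_if(x_i)=-\frac12\sum_{i,j}m_im_j\psi(|x_i-x_j|)\ip{\nabla f(x_i)-\nabla f(x_j)}{x_i-x_j}\le0 .
\end{equation}
Each trajectory is thus bounded. On bounded sets $f$ is strongly convex and $\psi$ is bounded away from zero, so $\int_0^\infty|x_i-x_j|^2dt<\infty$ for each pair. The trajectories are Lipschitz, and \eqref{eq:cons} follows.
\end{proof}

We now fix the notation for the construction. The theorems concern arbitrary $\cc,\sm,\omega$, so by rescaling space we may start the two heavy agents at distance $10^9$ instead of $1$. Set
\[
 D:=10^3,\qquad K:=10D,\qquad R_n:=10^{6+2n},\qquad\lambda_n:=6R_{n+1}/\cc\qquad(n\ge0),
\]
and choose unit vectors $e_n\in\R^d$ with $\ip{e_n}{e_{n-1}}=1/400$. This is where $d\ge2$ is used.

\medskip\noindent\emph{Masses.} For $-1\le k\le2K+1$ define
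\[
 a_k:=(k+1)(2K+1-k)+\begin{cases}2K&k\text{ even},\\0&k\text{ odd},\end{cases}
 \qquad a:=\sum_{k=0}^{2K}a_k .
\]
Then
\begin{equation}\label{eq:ak}
 a_{-1}=a_{2K+1}=0,\qquad a_0=4K+1,\qquad a_1=4K,\qquad a_{k+1}-a_{k-1}=4(K-k).
\end{equation}
Let $\eps_1,\eps_2,\dots$ be any positive numbers with $a\sum_n\eps_n\le\delta$. \emph{Train $n$} consists of $2K+1$ agents with masses $\eps_na_0,\dots,\eps_na_{2K}$. Agents $1$ and $2$, from now on called $H$ and $O$, share the remaining mass equally. They start at $x_H^0=0$ and $x_O^0=-DR_0e_0$.

\medskip\noindent\emph{Influence functions.} Fix a smooth admissible $\psi_0$ supported in $[0,1]$ with $\|\psi_0\|_*<\sm$. Fix also a smooth nonincreasing $\chi$ with $\chi=1$ on $(-\infty,0]$, $\chi=0$ on $[1,\infty)$ and $|\chi'|\le2$. For small heights $h_n>0$, to be chosen successively, put
\begin{equation}\label{eq:psin}
 \psi_n(r):=(1-h_n)\psi_{n-1}(r)+h_n\chi\Big(\frac{r-R_n}{w_n}\Big),\qquad
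 w_n:=\frac{h_nR_n^2}{\cc}\cdot\begin{cases}\eps_1^2&n=1,\\ \eps_n&n\ge2.\end{cases}
\end{equation}
We always take $h_n$ so small that $w_n\le1$ and $\|\psi_n\|_*<\sm$. Then $\psi_n$ is admissible, equals $h_n$ on $[R_{n-1}+1,R_n]$, vanishes on $[R_n+w_n,\infty)$, and satisfies
\begin{equation}\label{eq:incr}
 \|\psi_n-\psi_{n-1}\|_*\le h_n(R_n+1).
\end{equation}

\medskip\noindent\emph{Geometry.} Train $n$ will tow $H$ from a point $P_{n-1}$ to a point $P_n$, where $P_0:=0$. Its agents start at
\begin{equation}\label{eq:train0}
 P_{n-1}+(R_n+p_n+0.9\,kR_n)\,e_n,\qquad k=0,\dots,2K,
\end{equation}
with a shooting parameter $p_n\in[-2,2]$. Let $Z_n[\alpha,\beta]$ be the closed $1$-neighborhood of the segment $\{P_n+uR_ne_n:\alpha\le u\le\beta\}$. Let $B_n$ be the closed ball with center $P_n-DR_ne_n$ and radius $DR_n/4$. Finally, let
\[
 W_n:=B_n\cup Z_n[-D,18D],\qquad\Gamma_n:=\{P_{n-1}+ue_n:0\le u\le19DR_n\}.
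\]

\begin{lemma}\label{lem:geo}
For $n\ge1$ the following hold.
\begin{enumerate}
\item[(a)] The sets $B_{n-1}$, $Z_{n-1}[D,18D]$ and $\Gamma_n$ are at mutual distances at least $7.5R_n$.
\item[(b)] The points \eqref{eq:train0} are at distance at least $0.9R_n$ from $W_{n-1}$, and at least $1.8R_n$ if $k\ge1$.
\item[(c)] If $u\le-1/4$ or $u\ge3/4$, then $|R_ne_n-uR_{n-1}e_{n-1}|\ge R_n+500$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $DR_{n-1}=10R_n$. The coordinate $\ip{z-P_{n-1}}{e_{n-1}}$ is at most $-7.5R_n$ on $B_{n-1}$, and it is nonnegative on the other two sets in (a). The remaining bounds in (a) and (b) hold because the sine of the angle between $e_n$ and $e_{n-1}$ exceeds $0.99$. The square of the length in (c) is $R_n^2+R_{n-1}^2u(u-\frac12)\ge R_n^2+\frac3{16}R_{n-1}^2$, and $R_{n-1}\ge10^6$.
\end{proof}

\section{Proofs of Theorems \ref{thm:lip}--\ref{thm:finite}}\label{sec:proof}

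Let $\Sigma_n$ be the finite system formed by $H$, $O$ and trains $1,\dots,n$, with influence function $\psi_n$. In $\Sigma_0$ nothing moves, and we set $T_0:=0$. The main step is the following induction.

\begin{lemma}\label{lem:tow}
Let $n\ge1$, and suppose that $\Sigma_1,\dots,\Sigma_{n-1}$ have been constructed with the properties below. For every sufficiently small $h_n>0$ there are $p_n\in[-2,2]$, a point $P_n$, and times $S_n>T_{n-1}+\lambda_n$ and $T_n>S_n+\lambda_n$, such that $T_n\ge n$, $W_{n-1}\subset B_n$, and the solution of $\Sigma_n$ has these properties.
\begin{enumerate}
\item[(i)] During $[0,T_n]$, agent $O$ and trains $1,\dots,n-1$ lie in $B_n$, while $H$ and train $n$ lie in $W_n$.
\item[(ii)] During $[S_n-\lambda_n,T_n]$, agent $H$ lies in $Z_n[-\frac14,0]$ and train $n$ lies in $Z_n[\frac34,18D]$. During $[S_n-\lambda_n,S_n]$, agent $H$ lies in $Z_n[-\frac14,-\frac14]$.
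\item[(iii)] During $[T_n-\lambda_n,T_n]$, agent $H$ rests at $P_n$ and train $n$ lies in $Z_n[D,18D]$.
\item[(iv)] During $[T_{n-1},T_n]$, agent $H$ is at distance at least $7R_n$ from $O$ and from trains $1,\dots,n-2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first treat $n\ge2$. The changes for $n=1$ are given in Step 6. We drop the index $n$ from $R_n,e_n,\eps_n,h_n,w_n,p_n,\Gamma_n$, and write $R',e',P,S,T$ for $R_{n-1},e_{n-1},P_{n-1},S_{n-1},T_{n-1}$. The positions of the new train are denoted by $y_0,\dots,y_{2K}$, and $A$ is the agent at $y_0$. Constants in $O(\cdot)$ may depend on $n$, $\eps$ and the previous stages, but not on $h$, $p\in[-2,2]$ or $t$. An agent can only be felt with a delay less than $2R/\cc=\lambda_{n-1}/3$.

\medskip\noindent\emph{Step 1: the old agents.}
Add the new train to $\Sigma_{n-1}$ and keep the influence function $\psi_{n-1}$. By (i) for $n-1$ and Lemma \ref{lem:geo}(b), the new agents neither move nor are felt up to time $T$. By \eqref{eq:incr} and Lemma \ref{lem:stab}, applied with $\psi_{n-1}$ as the reference function, the solution of $\Sigma_n$ differs from this one by $O(h)$ on $(-\infty,T]$.

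Now use (i) and (iii) for $n-1$, Lemma \ref{lem:geo}(a), and Lemma \ref{lem:conf} with $\rho=2R$. For all $t\ge T$ the agents form three groups that do not feel each other:
\begin{itemize}
\item $O$ and trains $1,\dots,n-2$, within $O(h)$ of $B_{n-1}$;
\item train $n-1$, within $O(h)$ of $Z_{n-1}[D,18D]$;
\item $H$ and train $n$, within $O(h)$ of $\Gamma$.
\end{itemize}
This proves (iv). It also shows that all delays are $O(1)$.

\medskip\noindent\emph{Step 2: the motion of the train.}
Put
\[
 g(t):=0.9R\exp(-4\eps ht),\qquad z_k(t):=P+\big(R+p+0.9KR+(k-K)g(t)\big)e .
\]
The points $z_k(0)$ are those in \eqref{eq:train0}, and by \eqref{eq:ak},
\begin{equation}\label{eq:z}
 \dot z_k=\eps h\big(a_{k+1}(z_{k+1}-z_k)+a_{k-1}(z_{k-1}-z_k)\big).
\end{equation}
Define $t_1<t_2$ by $g(t_1)=0.8R$ and $g(t_2)=0.6R$. Both are constant multiples of $1/h$.

By (ii) for $n-1$ and Lemma \ref{lem:geo}(c), both $r_{HA}$ and $r_{AH}$ exceed $R+2$ during $[S-4R/\cc,S]$. Let $\theta=\theta(p)$ be the first time in $[S,t_2]$ at which
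\[
 r_{HA}=R\qquad\text{or}\qquad r_{AH}=R+w,
\]
and let $\theta:=t_2$ if there is no such time. Thus $A$ does not feel $H$ during $[S-4R/\cc,\theta]$. Let $\nu(t)$ be the unit vector in the direction in which $H$ sees $A$. We claim that
\begin{align}
 y_k&=z_k+O(h),&\dot y_0&=4K\eps h\,\big(g\,e+O(h)\big)&&\text{on }[S-4R/\cc,\theta],\label{eq:free}\\
 \nu&=e+O(h),&\dot x_H&=\eps a_0\,\psi_n(r_{HA})\,r_{HA}\,\nu&&\text{on }[T,\theta].\label{eq:H}
\end{align}
The second line is void if $\theta<T$.

For $t\le T$, the first relation in \eqref{eq:free} follows from Step 1. In this part of $[S-4R/\cc,\theta]$, agent $A$ does not feel train $n-1$, by (ii) and Lemma \ref{lem:geo}(c). Nor does it feel the agents near $B_{n-1}$. It therefore feels only its neighbor $y_1$, which gives the formula for $\dot y_0$.

For $t\ge T$, consider the maximal subinterval of $[T,\theta]$ starting at $T$ on which $E:=\max_k|y_k-z_k|\le1$. Since $H$ and $A$ are within $O(h)$ of $\Gamma$ and $r_{HA}\ge R$, we have $\nu=\pm e+O(h)$. The sign is positive at time $T$, and hence throughout. So $H$ is at least $R-3$ behind $z_0$ in the direction $e$, and the same is true during $[T-2R/\cc,T]$.

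The points $z_k$ move by $O(h)$ during a delay, and $0.6R\le g\le0.9R$. It follows that $H$ and the agents $y_k$, $k\ge1$, see each other at distances at least $1.5R$. Within the train, neighbors see each other at distances in $[R/2,R]$, and all other pairs at distances at least $1.1R$. Thus $H$ can feel only $A$, and the $y_k$ satisfy \eqref{eq:z} with the neighbors replaced by their delayed positions.

These delayed positions differ from the current ones by $O(h)$, because the speeds in the train are $O(h)$. Consequently
\[
 E(t)\le O(h)+O(h)\int_T^t\big(E(\sigma)+h\big)\,d\sigma .
\]
As $t_2=O(1/h)$, Gr\"onwall's inequality gives $E=O(h)$. The subinterval is therefore all of $[T,\theta]$, and \eqref{eq:free}--\eqref{eq:H} are proved. In particular, on $[S-4R/\cc,\theta]$,
\begin{equation}\label{eq:speed}
 K\eps hR\le\ip{\xi}{\dot y_0}\le4K\eps hR\qquad\text{for every unit vector $\xi$ with }\ip\xi e\ge\tfrac12 .
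\end{equation}

We also need to control $H$ before time $T$. For $t\in[S-2R/\cc,T]$, property (ii) gives $r_{HA}\,\nu=Re+uR'e'+\zeta$ with $0\le u\le\frac14$ and $|\zeta|\le4$. Hence $\ip\nu e\ge\frac12$ and $\ip\nu{e'}\ge\frac1{500}$. During $[S,T]$, agent $H$ can feel only $A$ and members of train $n-1$. It sees the latter at relative positions $uR'e'+\zeta$ with $u\ge\frac34$ and $|\zeta|\le3$, and these have a positive component along $\nu$. Together with \eqref{eq:H}, this gives
\begin{equation}\label{eq:pull}
 \ip\nu e\ge\tfrac12\quad\text{on }[S-2R/\cc,\theta],\qquad
 \ip\nu{\dot x_H}\ge\eps a_0\,\psi_n(r_{HA})\,r_{HA}\quad\text{on }[S,\theta].
\end{equation}

\medskip\noindent\emph{Step 3: the light agent is not pulled back.}
We show that $r_{AH}(\theta)\ne R+w$. Suppose otherwise, and put
\[
 t':=\theta-\tau_{AH}(\theta),\qquad t'':=t'-\tau_{HA}(t').
\]
Agent $A$ moves by $O(h)$ during $[t'',\theta]$, so $r_{HA}(t')\le R+w+O(h)\le2R$. Hence $R/\cc\le\theta-t''\le4R/\cc$. Moreover $r_{HA}(t')\ge R$, by the definition of $\theta$. Using \eqref{eq:speed} with $\xi=\nu(t')$, we obtain
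\[
 R+w=|y_0(\theta)-x_H(t')|\ge\ip{\nu(t')}{y_0(\theta)-x_H(t')}
 =r_{HA}(t')+\int_{t''}^\theta\ip{\nu(t')}{\dot y_0}\,dt\ge R+\frac{K\eps hR^2}{\cc}.
\]
This contradicts the choice of $w$ in \eqref{eq:psin}. Thus either $r_{HA}(\theta)=R$ or $\theta=t_2$.

\medskip\noindent\emph{Step 4: shooting.}
Differentiating \eqref{eq:tau} gives
\[
 \Big(1+\frac{\ip\nu{\dot y_0(t-\tau_{HA})}}\cc\Big)\,\dot r_{HA}=\ip\nu{\dot y_0(t-\tau_{HA})-\dot x_H(t)},
\]
and the factor on the left is positive. We draw two conclusions.
\begin{enumerate}
\item[(E1)] If $r_{HA}(\theta)=R$, then $r_{HA}<R$ immediately after $\theta$. Indeed, $\ip\nu{\dot x_H}\ge(4K+1)\eps hR$ by \eqref{eq:pull}, which exceeds the upper bound in \eqref{eq:speed}.
\item[(E2)] If $r_{HA}>R+w$ at some time in $[T,\theta]$, this remains so until $\theta$. Indeed, whenever $R+w\le r_{HA}\le2R$ in this time interval, $H$ is at rest by \eqref{eq:H}, and $\dot r_{HA}>0$ by \eqref{eq:speed}.
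\end{enumerate}
For fixed $h$, the function $r_{HA}$ is continuous in $(t,p)$, by Lemma \ref{lem:stab} and \eqref{eq:images}. The set
\[
 U:=\Big\{p\in[-2,2]:\ \min_{[S,t_1]}r_{HA}<R\Big\}
\]
is therefore relatively open. It contains $-2$, because $r_{HA}(T)=R+p+O(h)$. For $p=2$ we have $r_{HA}\ge R+1-O(h)>R+w$ on $[S,T]$, by (ii) and the inequality $|(R+2)e+uR'e'|\ge R+2$ for $u\ge0$. By Step 3 and (E2), in this case $r_{HA}>R+w$ on all of $[S,t_2]$.

Hence $p_*:=\sup U<2$, and for $p=p_*$ the minimum of $r_{HA}$ over $[S,t_1]$ equals $R$. By Step 3 and (E1), it is attained only at $t_1$. For the same reason, $\theta(p)\ge t_1$ for all $p\in[p_*,2]$. The intermediate value theorem provides $p\in(p_*,2)$ with $r_{HA}(t_1)=R+w$, and we take this value as $p_n$. Since $\dot r_{HA}(t_1)>0$, (E2) yields
\begin{equation}\label{eq:layer}
 \theta=t_2,\qquad R\le r_{HA}\le R+w\ \text{ on }[T,t_1],\qquad r_{HA}>R+w\ \text{ on }(t_1,t_2].
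\end{equation}

\medskip\noindent\emph{Step 5: verification of (i)--(iii).}
At time $T$, \eqref{eq:layer} shows that $p_n=O(h)$. By \eqref{eq:free}, \eqref{eq:H} and \eqref{eq:layer},
\[
 x_H=z_0-Re+O(h)=P+K(0.9R-g)\,e+O(h)\qquad\text{on }[T,t_1],
\]
and during $[t_1,t_2]$ agent $H$ rests at $P_n:=x_H(t_1)=P+DRe+O(h)$. Put $T_n:=t_2$, and define $S_n$ by $K(0.9R-g(S_n))=(D-\frac14)R$. The times $S_n<t_1<T_n$ are distinct constant multiples of $1/h$. For small $h$ they satisfy the required inequalities, and $T_n-\lambda_n>t_1$.

Measure positions along $e$ from $P_n$ in units of $R$, and ignore errors $O(h)$. During $[0,T_n]$ the train lies in $[1-D,17D+1]$. Its rear end advances, and is at $\frac34$ at time $S_n$ and at $2D+1$ at time $T_n$. During $[T,T_n]$ agent $H$ advances from $-D$ to $0$, passing $-\frac14$ at time $S_n$. Over a time span $\lambda_n$, these positions change by $O(h)$. This proves (ii) and (iii).

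Finally, an $O(h)$-neighborhood of $W_{n-1}$ lies within distance $19DR'=0.19DR$ of $P$, and the center of $B_n$ is $P+O(h)$. This neighborhood is thus contained in $B_n$. With Step 1, we obtain (i).

\medskip\noindent\emph{Step 6: the first train.}
Let $n=1$ and $S:=T=0$. By Lemma \ref{lem:conf}, agent $O$ is isolated, while $H$ and the train move exactly on $\Gamma$. By Lemma \ref{lem:stab}, they move by $O(h)$ up to time $R/\cc$. The new feature is that $A$ may feel $H$ at first, since $r_{AH}(0)=r_{HA}(0)=R+p$.

Choose $\bar p\in(0,w)$ with $\chi(\bar p/w)=\eps$, and let $p$ range over $[\bar p,2]$. For $t\le R/\cc$, and as long as $A$ is not behind its starting point, it sees $H$ at the initial position $0$. The pull of $H$ on $A$ is then at most $2\eps hR$, whereas the pull of its neighbor is $4K\eps h(0.9R+O(h))$. So during $[0,R/\cc]$ agent $A$ moves forward with speed between $3K\eps hR$ and $4K\eps hR$. In particular, $r_{AH}(R/\cc)>R+w$.

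Define $\theta$ as before, but test the condition $r_{AH}=R+w$ only for $t\ge R/\cc$. Start the continuation argument of Step 2 at time $R/\cc$. It gives \eqref{eq:free} on $[R/\cc,\theta]$. Therefore \eqref{eq:H}, \eqref{eq:speed}, \eqref{eq:pull} and $y_k=z_k+O(h)$ hold on all of $[0,\theta]$. For $t<0$ we have $\dot y_0=0$, $\nu=e$ and $r_{HA}=R+p$.

Step 3 remains valid, because the interval $[\theta-R/\cc,\theta]$ alone gives the lower bound on the integral. Statements (E1) and (E2) remain valid, with right derivatives when the emission time is $0$. In the proof of (E2) we now have only $\dot r_{HA}\ge0$ for negative emission times. This suffices, and the inequality is strict at $t_1$.

It remains to check that $\bar p\in U$. Otherwise, for $p=\bar p$, we would have $r_{HA}\ge R$ on $[0,R/\cc]$. During this time $H$ would see $A$ at its initial position and approach it with speed at least $a_0\eps^2hR$. It would cover a distance of at least $a_0w>\bar p$, contradicting $r_{HA}\ge R$. Steps 4 and 5 now apply with $\bar p$ in place of $-2$.
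\end{proof}

We next pass to infinitely many trains. Let $L_n:=2h_n/w_n$, which bounds the slope of the $n$-th step. It does not depend on $h_n$, and
\begin{equation}\label{eq:slope}
 L_n=\frac{2\cc}{\eps_nR_n^2}\qquad\text{for }n\ge2 .
\end{equation}

\begin{lemma}\label{lem:limit}
The heights $h_n$ can be chosen so that $\psi_n$ converges to a strictly positive admissible $\psi\in C^\infty$ with the following properties. It is uniformly H\"older continuous with every exponent $\alpha\in(0,1)$, and uniformly Lipschitz if $\sup_nL_n<\infty$. The population formed by $H$, $O$ and all the trains has a unique solution with influence function $\psi$, and this solution satisfies \eqref{eq:div}. Moreover,
\begin{equation}\label{eq:tail}
 \mu(r)\le a\sum_{n\ge1:\ 20DR_n>r}\eps_n\qquad\text{for }r\ge DR_0 .
\end{equation}
\end{lemma}

\begin{proof}
Once $\Sigma_k$ is constructed, let $\Lambda_k$ be the constant of Lemma \ref{lem:stab} for $\psi_k$, and put $\eta_k:=2^{-k}T_k^{-1}\exp(-\Lambda_kT_k)$. Apply Lemma \ref{lem:tow} successively, with $h_n$ so small that also
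\[
 h_n(R_n+1)\le2^{-n}\min\{1,\eta_1,\dots,\eta_{n-1}\},\qquad h_n\le(2+L_n)^{-n}.
\]
Then $\psi_n$ converges, uniformly and in $\|\cdot\|_*$, to the admissible function
\[
 \psi(r)=\beta_0\psi_0(r)+\sum_{n\ge1}\beta_n\,\chi\Big(\frac{r-R_n}{w_n}\Big),\qquad\beta_n:=h_n\prod_{k>n}(1-h_k)>0,
\]
where $h_0:=1$. This function is strictly positive. It is smooth, since on a bounded interval all but finitely many terms are constant. The derivatives of the terms have disjoint supports, which gives the Lipschitz claim. The $\alpha$-H\"older seminorm of the $n$-th term is at most
\[
 h_n(2/w_n)^\alpha=h_n^{1-\alpha}L_n^\alpha\le(2+L_n)^{1-n(1-\alpha)},
\]
which is summable in $n$.

Let $x^{(n)}$ be the solution for the whole population with influence function $\psi_n$. The sets $W_k$ increase with $k$. By Lemma \ref{lem:tow}(i) and Lemma \ref{lem:geo}(b), the trains with index greater than $n$ neither move nor are felt during $[0,T_n]$. On this interval, $x^{(n)}$ therefore extends the solution of $\Sigma_n$. By \eqref{eq:incr},
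\begin{equation}\label{eq:close}
 \|\psi_k-\psi_n\|_*\le\eta_n\quad(k>n),\qquad\|\psi-\psi_n\|_*\le\eta_n .
\end{equation}
Lemma \ref{lem:stab} gives $\sup_i|x_i^{(k)}-x_i^{(n)}|\le2^{-n}$ on $[0,T_n]$ for $k>n$. Since $T_n\to\infty$, the sequence $x^{(n)}$ converges locally uniformly in time to a limit $x$. The delayed positions converge by \eqref{eq:images}, and the $j$-th term in \eqref{eq:x} is bounded by $m_j\sm$. By dominated convergence in the integral form of \eqref{eq:x}, $x$ is a solution with influence function $\psi$.

By \eqref{eq:close} and Lemma \ref{lem:stab}, every solution with influence function $\psi$ is within $2^{-n}$ of $x^{(n)}$ on $[0,T_n]$. This proves uniqueness. With Lemma \ref{lem:tow}(iv), it also shows that for fixed $j\ne H$ and all large $n$,
\[
 |x_H(t)-x_j(t)|\ge6R_n\qquad\text{for }t\in[T_{n-1},T_n].
\]
This is \eqref{eq:div}. Finally, $W_n$ contains the origin and the initial positions of train $n$, and its diameter is at most $20DR_n$. This gives \eqref{eq:tail}.
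\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lip}]
Take $\eps_n:=10^{-4n}/\ell$, where $\ell$ is an integer so large that $a\sum_n\eps_n=a/(9999\,\ell)\le\delta$. Then $\eps_nR_n^2$ is constant. By \eqref{eq:slope} the slopes $L_n$ are bounded, and \eqref{eq:tail} gives $\mu(r)\le Cr^{-2}$. Lemma \ref{lem:limit} and a rescaling of space by the factor $DR_0=10^9$ complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:thin}]
Take $\eps_n:=2^{-n}a^{-1}\min\{\delta,\omega(20R_n/R_0)\}$. By \eqref{eq:tail} and the monotonicity of $\omega$, we have $\mu(DR_0\,r)\le\omega(r)$ for $r\ge1$. Apply Lemma \ref{lem:limit} and rescale as before.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Use the construction from the proof of Theorem \ref{thm:lip}, before rescaling, and let $N:=1+19998\,\ell\,10^{4n}$ with $n\ge1$. Then $R_n$ is comparable to $\sqrt N$, with constants independent of $n$.

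All masses in $\Sigma_n$ are integer multiples of $1/(N-1)$; in particular, $(N-1)m_H=(9999\,\ell-a)10^{4n}$. Replace each agent of mass $m$ by $(N-1)m$ coinciding agents. This uses $N-1-2a$ agents. Put the other $2a+1$ at the initial position of the rear agent of train $n+1$. Coinciding agents move together and exert no force on each other, by uniqueness for the $N$-agent system \cite{Has}. Each group thus acts as a single agent.

With influence function $\psi_n$, the extra group is isolated up to time $T_n$, and the others follow $\Sigma_n$. By \eqref{eq:close}, Lemma \ref{lem:stab} and Lemma \ref{lem:tow}(iv), in the system with influence function $\psi$ the groups $H$ and $O$ are at least $6R_n$ apart at time $T_n$. The extra group has mass $(2a+1)/(N-1)$ and starts within $20DR_{n+1}$ of the origin. The tail bound therefore persists with a constant independent of $N$. Rescaling gives the first assertion.

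If $\mu(r)\le C'r^{-2}$ for $r\ge1$ and all masses equal $1/(N-1)$, then all agents start in the closed ball of radius $\sqrt{C'N}$ about the origin. They stay there, by the observation after Lemma \ref{lem:conf}. Without delay, \eqref{eq:moment} and the tail bound give a bound on $\sum_im_i|x_i(t)|$ that is uniform in $t$ and $N$. Each of the two groups has mass at least $(1-\delta)/2$, so their positions are uniformly bounded.
\end{proof}

\begin{remark}\label{rem:two}
The relation $\eps_n\asymp R_n^{-2}$ cannot be improved for one-way towing with a bounded slope. Let an admissible $\psi$ be $L$-Lipschitz and vanish on $[\rho,\infty)$. Suppose that at time $t$ agent $H$ feels agents of total mass $m$, none of which felt $H$ when its signal was emitted. For such an agent $j$, put $t':=t-\tau_{Hj}(t)$ and $t'':=t'-\tau_{jH}(t')$. Then $|r_{Hj}(t)-r_{jH}(t')|\le|x_H(t)-x_H(t'')|$. This gives $t-t''\le\bar\tau:=2\rho/(\cc-\sm)$ and $\psi(r_{Hj}(t))\le L|x_H(t)-x_H(t'')|$. Hence
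\[
 |\dot x_H(t)|\le\frac{2Lm\rho^2}{\cc-\sm}\,\sup_{[t-\bar\tau,\,t]}|\dot x_H| .
\]
So $H$ can keep its speed only if $m\ge(\cc-\sm)/(2L\rho^2)$. This restricts the mechanism used here; it does not prove consensus for thinner tails.
\end{remark}

\begin{thebibliography}{99}

\bibitem{CPP} Y.-P. Choi, A. Paolucci and C. Pignotti, \emph{Consensus of the Hegselmann-Krause opinion formation model with time delay}, arXiv:1909.02795.

\bibitem{CP} E. Continelli and C. Pignotti, \emph{Consensus for the Hegselmann-Krause model with time variable time delays}, arXiv:2206.12151.

\bibitem{ET} S. R. Etesami and B. Touri, \emph{Heterogeneous Hegselmann-Krause dynamics need not converge}, arXiv:2610.20783.

\bibitem{Has} J. Haskovec, \emph{Well posedness and asymptotic consensus in the Hegselmann-Krause model with finite speed of information propagation}, Proc. Amer. Math. Soc. \textbf{149} (2021), 3425--3437.

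\bibitem{Has2} J. Haskovec, \emph{A simple proof of asymptotic consensus in the Hegselmann-Krause and Cucker-Smale models with renormalization and delay}, arXiv:2005.13589.

\bibitem{HRC} J. Haskovec and M. Rodriguez Cartabia, \emph{Optimal condition for asymptotic consensus in the Hegselmann-Krause model with finite speed of information propagation}, arXiv:2303.07140.

\bibitem{HRC2} J. Haskovec and M. Rodriguez Cartabia, \emph{Flocking with finite communication speed: a Doppler-inspired Lyapunov approach}, arXiv:2610.33170.

\bibitem{HKKNR} R. Hegselmann, S. K\"onig, S. Kurz, C. Niemann and J. Rambau, \emph{Optimal opinion control: the campaign problem}, J. Artif. Soc. Soc. Simul. \textbf{18} (2015), no.~3.

\bibitem{HK} R. Hegselmann and U. Krause, \emph{Opinion dynamics and bounded confidence: models, analysis, and simulation}, J. Artif. Soc. Soc. Simul. \textbf{5} (2002), no.~3.

\bibitem{Mar} I. Markou, \emph{Weak and sharp stretched-exponential flocking in the kinetic Cucker-Smale model with noncompactly supported initial data}, arXiv:2611.02232.

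\bibitem{RC} M. Rodriguez Cartabia, \emph{Cucker-Smale model with time delay}, Discrete Contin. Dyn. Syst. \textbf{42} (2022), 2409--2432.

\bibitem{Waz} T. Wa\.zewski, \emph{Sur un principe topologique de l'examen de l'allure asymptotique des int\'egrales des \'equations diff\'erentielles ordinaires}, Ann. Soc. Polon. Math. \textbf{20} (1947), 279--313.

\bibitem{WH} E. Wedin and P. Hegarty, \emph{The Hegselmann-Krause dynamics for continuous agents and a regular opinion function do not always lead to consensus}, arXiv:1402.7184.

\end{thebibliography}

\end{document}
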